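\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{Th}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Assump}{Assumption}
\newtheorem{Con}{Condition}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\Var}{\operatorname{Var}}

\title{Model Selection and Averaging:\\ Optimal Inference for the Oracle Gain in Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative oracle gain $G$ measures how much model averaging (MA) can improve on model selection (MS). We study how accurately it can be learned from data in the Gaussian linear model with unknown variance and $p\le n/2$ regressors. Let $s$ be the oracle MS risk in noise units. For candidate models built from a common orthonormal basis, no valid procedure can certify a substantial gain at any signal with $s=o(\sqrt p)$. For nested models under an arbitrary fixed ordering, we identify the shortest length that an honest confidence interval for $G$ can have at each individual signal, and we construct one interval that attains it. The bounds match up to constants and an additive term of order $\log^2(p)/s$. Attainment requires that $s$ exceed a constant multiple of $\sqrt p$, or that half of the oracle risk arise early enough in the ordering; some such condition is necessary. Consequently, a substantial gain can be measured consistently if and only if $s/\sqrt p\to\infty$. For coefficients $j^{-a}$ with $a>1/2$ and $p=\lfloor n/2\rfloor$, this means $a<1$. For the unknown ideal ordering and for all-subset averaging, the minimax length is of order $\{\log(e+s^2/p)\}^{-1/2}$ when $\sqrt p\le s\le cp$, and it is attained without knowledge of $s$.
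\end{abstract}

\section{Introduction}

\subsection{Selection, averaging, and the oracle gain}

Given several regression models, an analyst can keep one of them or combine them. Model selection (MS) takes the first route, through criteria such as $C_p$ \citep{Mallows}. Model averaging (MA) takes the second, through adaptive mixing \citep{Yang01} or a Mallows criterion for the weights \citep{Hansen}. Averaging gives up the interpretability of a single model, so one would like to know how much accuracy it buys. \citet{YuanYang} proposed to settle this from the data by measuring the instability of selection.

The comparison has since been made precise through the relative oracle gain $G$, the fraction of the best single-model risk that the best average removes. For nested models, \citet{PengYang} showed that $G$ stays away from zero when the coefficients decay slowly and vanishes when they decay fast. \citet{XuZhang} treated more general nested designs. \citet{CuiYang} removed the decay conditions and the monotonicity of the coefficients. Using the pool-adjacent-violators algorithm (PAVA) representation of \citet{Peng}, they showed that $G$ is governed by the share of risk carried by components near the noise level. Non-nested families were studied by \citet{BCuiYang}.

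\subsection{Learning the gain from data}

All these criteria involve the unknown signal. To our knowledge, the only inference procedures for $G$ are those of \citet{CuiYang}. Write $p$ for the number of regressors and $s$ for the oracle MS risk in units of $\sigma^2/n$. Their diagnostic is consistent when $p\log p=o(s^2)$, and their confidence interval has finite-sample coverage. The interval has no length guarantee and covers almost the whole parameter range in some of their experiments. They leave its improvement open, and no lower bound is available. Three questions arise.

\begin{itemize}
\item \textit{When can data establish that the advantage of MA is substantial?} A growth condition on $p$ may reflect a particular method, or it may reflect a limit on all methods.
\item \textit{How short can a valid interval be at a given signal?} The gain is a ratio of two minimized risks. It is neither convex nor concave, and it is not differentiable when several models tie. A worst-case rate would conceal large differences between signals.
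\item \textit{Can the gain under the ideal ordering be assessed?} Much of the theory assumes that the coefficients are sorted by magnitude, whereas this ordering is unknown in applications.
\end{itemize}

Our approach draws on several lines of work. The scale $\sqrt p$ and the dense random perturbations behind it are classical in signal detection and honest confidence sets \citep{Li,BeranDumbgen,Baraud}. Judging an interval against the best one at each individual parameter is an idea of \citet{CaiLowXia}, who considered the value of a shape-constrained function; see also \citet{KimRamdas} on confidence sets for the best model. Functionals of isotonic fits have been analyzed asymptotically, at a fixed density, by \citet{GroeneboomPyke}, \citet{Jankowski} and \citet{MukherjeeSen}. We need instead a finite-sample expansion that is uniform over all signals. For the ideal ordering we use the characteristic-function statistics of \citet{Jin} and \citet{CarpentierVerzelen}, and the two-prior method for nonsmooth functionals of \citet{LNS} and \citet{CaiLow}. A logarithm of the form $\log(s^2/p)$, with $s$ the sparsity, occurs for other functionals in \citet{CarpentierVerzelen} and \citet{CCT}.

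\subsection{Our contributions}

We work with Gaussian errors of unknown variance, a full model that contains the regression mean, and $p\le n/2$. Coverage is required at every signal.

\begin{itemize}
\item \textit{A square-root barrier.} For any family of models built from a common orthonormal basis, and at every signal, a valid lower confidence bound for $G$ is at most of order $s/\sqrt p$, with probability close to its confidence level.

\item \textit{Optimal length at each signal.} For nested models under any fixed ordering, we give an explicit width $\omega$. No valid interval is shorter than a constant multiple of $\omega$, even if it is designed for the signal at hand. A single interval attains this length at all signals whose risk is visible in the sense of Condition~\ref{con:visible}. Both statements hold up to an additive term of order $\log^2(p)/s$.

\item \textit{Sharp thresholds and a standard error.} For these nested models, a substantial gain can be measured consistently if and only if $s/\sqrt p\to\infty$. It can be certified if and only if $s/\sqrt p$ stays away from zero. In regular cases, the diagnostic of \citet{CuiYang} is asymptotically normal with an explicit standard error.

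\item \textit{The price of an unknown ordering.} The gain under the ideal ordering can also be measured once $s/\sqrt p\to\infty$, but the minimax length is of order $\{\log(e+s^2/p)\}^{-1/2}$ for $\sqrt p\le s\le cp$. The same holds for all-subset averaging in the basis.
\end{itemize}

Section~\ref{sec:setup} describes the model and Section~\ref{sec:barrier} states the barrier. Sections~\ref{sec:fixed} and~\ref{sec:ideal} treat the fixed and the ideal ordering. Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

\section{Model set-up}\label{sec:setup}

We observe $\boldsymbol y=\boldsymbol\mu+\boldsymbol\epsilon\in\mathbb R^n$ and a nonrandom $n\times p$ matrix $\boldsymbol X$ of full column rank. The following assumption is in force throughout.

\begin{Assump}\label{ass:model}
The mean $\boldsymbol\mu$ lies in the column space of $\boldsymbol X$, $\boldsymbol\epsilon\sim N(\boldsymbol0,\sigma^2\boldsymbol I_n)$ with unknown $\sigma>0$, and $2\le p\le n/2$.
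\end{Assump}

Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_p$ be the Gram--Schmidt basis of the columns, and let $\theta_j=\boldsymbol\phi_j^{\mathsf T}\boldsymbol\mu/\sqrt n$. Let $\hat\sigma^2$ be the full-model residual variance, which has $\nu=n-p\ge p$ degrees of freedom. Put
\[
t_j=\frac{\sqrt n\,\theta_j}{\sigma},\qquad Z_j=\frac{\boldsymbol\phi_j^{\mathsf T}\boldsymbol y}{\sigma},\qquad S=\frac{\hat\sigma^2}{\sigma^2},\qquad \hat t_j=\frac{Z_j}{\sqrt S}.
\]
The variables $Z_j\sim N(t_j,1)$ and $\nu S\sim\chi^2_\nu$ are independent, and the $\hat t_j$ are observable.

A candidate model is a nonempty subset of $\{1,\dots,p\}$, and its estimator projects $\boldsymbol y$ onto the corresponding basis vectors. Consider a convex combination of such estimators, and let $\gamma_j$ be the total weight of the models containing $j$. Its risk $n^{-1}\E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2$, in units of $\sigma^2/n$, is
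\begin{equation}\label{eq:risk}
\sum_{j=1}^p\{(1-\gamma_j)^2t_j^2+\gamma_j^2\}.
\end{equation}
For a family $\mathcal M_K$, let $s_K\ge1$ and $r_K$ be the minima of \eqref{eq:risk} over its models and over their convex combinations. The relative oracle gain is
\[
G_K=1-r_K/s_K .
\]
We use the three families of \citet{CuiYang}. The family $\mathcal M_A$ consists of the sets $\{1,\dots,m\}$, that is, the nested regressions on the first $m$ columns of $\boldsymbol X$. The family $\mathcal M_N$ is the nested family obtained by sorting the $|t_j|$ in decreasing order. The family $\mathcal M_{\AS}$ contains all nonempty subsets. In all three cases $s_K\le p$. Moreover, $s_N=s_{\AS}$, and $G_A\le1/2$ by Proposition~3 of \citet{CuiYang}.

Fix $\alpha\in(0,1/2)$. A nonempty random interval $J\subseteq[0,1]$ is \emph{honest} for $G_K$ if $\Pr(G_K\in J)\ge1-\alpha$ for every $(\boldsymbol\mu,\sigma)$. Its length is $|J|$. We write $L=\log(ep)$, and $\beta\in(0,1)$ denotes an arbitrary error probability. The positive constants $c$ and $C$ depend at most on $\alpha$ and $\beta$. In asymptotic statements, the design and the parameters may vary with $n$.

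\section{A square-root barrier}\label{sec:barrier}

\begin{Th}\label{th:barrier}
Under Assumption~\ref{ass:model}, let $\mathcal M_K$ be $\mathcal M_N$ or any fixed family of nonempty subsets of the basis. There is a constant $C$ such that, for every honest interval $J$ and every $(\boldsymbol\mu,\sigma)$,
\[
\Pr\bigl(\inf J\le Cs_K/\sqrt p\bigr)\ge1-\alpha-\beta .
\]
\end{Th}

A level-$\alpha$ test of $G_K\le g_0$ yields an honest interval, namely $[g_0,1]$ upon rejection and $[0,1]$ otherwise. For fixed $g_0>0$, its power is therefore at most $\alpha+o(1)$ along \emph{every} sequence of signals with $s_K=o(\sqrt p)$, however large the gain.

The reason is that weak signals of total strength $c\sqrt p$ can be added to any mean without being noticed. They raise both oracle risks by nearly the same amount and dilute the relative gain.

\section{Optimal inference under an arbitrary fixed ordering}\label{sec:fixed}

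This section concerns $\mathcal M_A$, and we drop the subscript $A$. No monotonicity of the $|t_j|$ is assumed.

\subsection{PAVA representation of the local width}

For a nonnegative vector $v=(v_2,\dots,v_p)$ and $1\ge\gamma_2\ge\dots\ge\gamma_p\ge0$, let
\[
R(\gamma;v)=1+\sum_{j=2}^p\{(1-\gamma_j)^2(v_j-1)+\gamma_j^2\}.
\]
Let $r(v)$ be the minimum over all such $\gamma$, and $s(v)$ the minimum over those with entries in $\{0,1\}$. With $u_j=1+t_j^2$, the oracle risks are $s=s(u)$ and $r=r(u)$. With $\hat u_j=\hat t_j^2$, the values $\hat s=s(\hat u)$ and $\hat r=r(\hat u)$ are the minimized Mallows criteria, and $\hat G=1-\hat r/\hat s$ is the feasible diagnostic of \citet{CuiYang}.

Let $\bar v$ be the non-increasing least squares fit to $v$, as computed by PAVA, and put $x_j(v)=1/\max(\bar v_j,1)$. Write $x=x(u)$ and $\hat x=x(\hat u)$. Oracle MA uses $\gamma_j=1-x_j$, and oracle MS omits the components with $x_j\ge1/2$. For real $g$, define
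\[
\psi_g(z)=(1-g)\one\{z\ge1/2\}-z^2,\qquad 0<z\le1,
\]
and
\begin{equation}\label{eq:V}
V_g(x)=\sum_{j=2}^p\psi_g(x_j)^2\Bigl(\frac4{x_j}-2\Bigr)+\frac2\nu\Bigl\{\sum_{j=2}^p\frac{\psi_g(x_j)}{x_j}\Bigr\}^2 .
\end{equation}
The first term reflects the noise in the coefficients, and the second the estimation of $\sigma^2$. The \emph{local width} of the signal is
\begin{equation}\label{eq:omega}
\omega=\frac{\sqrt V}{s+\sqrt p},\qquad\text{where }V=V_G(x).
\end{equation}

\subsection{Main results}

\begin{Th}[Lower bound at each signal]\label{th:lower}
Under Assumption~\ref{ass:model}, there are constants $c,C$ such that, at every $(\boldsymbol\mu,\sigma)$ with $V\ge CL^4$, every honest interval $J$ for $G$ satisfies
\[
\Pr(|J|\ge c\,\omega)\ge1-2\alpha-\beta .
\]
\end{Th}

No supremum over signals is taken, so $J$ may be designed for the very parameter at which its length is evaluated. At the signals excluded by the theorem, $\omega$ is at most of order $L^2/s$.

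We now construct one interval that competes with all such tailored intervals. Let
\[
\hat D_g=(1-g)\hat s-\hat r,\qquad \hat V_g=V_g(\hat x).
\]
For $1\le M\le p$, let $s^{(M)}(v)=\min_{1\le m\le M}\{m+\sum_{m<j\le M}(v_j-1)\}$. Then $s^{(M)}(u)$ is the oracle MS risk of the first $M$ components. It is nondecreasing in $M$ and equals $s$ at $M=p$. For a constant $\kappa$, put
\[
\underline s=\max_{M\in\mathcal D}\bigl\{s^{(M)}(\hat u)-\kappa\sqrt M\log(ep/M)\bigr\},\qquad
\mathcal D=\{\lceil p2^{-i}\rceil:0\le i\le\log_2p\}.
\]
Define $\mathcal I$ as the convex hull of the values $g\in[0,1/2]$ satisfying
\begin{equation}\label{eq:interval}
|\hat D_g|\le\kappa\bigl(\hat V_g^{1/2}+L^2\bigr)\qquad\text{and}\qquad g\,\underline s\le\kappa\bigl(\hat D_0+L^2\bigr).
\end{equation}
If there is no such value, set $\mathcal I=\{1/2\}$. If $p<\kappa$, use $\mathcal I=[0,1/2]$ instead. Since $\hat V_g$ is quadratic in $g$, the interval can be computed from the $\hat t_j$ in $O(p)$ operations.

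\begin{Con}[Visible risk, with constant $C_0$]\label{con:visible}
There is an $M\le p$ such that $s^{(M)}(u)\ge s/2$ and $s\ge C_0\sqrt M\log(ep/M)$.
\end{Con}

The condition holds with $M=p$ whenever $s\ge C_0\sqrt p$. It also holds whenever half of the oracle risk arises among the first $s^2/(C_0L)^2$ components.

\begin{Th}[Simultaneous attainment]\label{th:upper}
Under Assumption~\ref{ass:model}, there are a constant $\kappa$, depending only on $\alpha$, and constants $c,C$ with the following properties.

\textup{(i)} The interval $\mathcal I$ is honest for $G$.

\textup{(ii)} At every $(\boldsymbol\mu,\sigma)$ satisfying Condition~\ref{con:visible} with $C_0=C$,
\[
\Pr\{|\mathcal I|\le C(\omega+L^2/s)\}\ge1-\beta .
\]

\textup{(iii)} At every $(\boldsymbol\mu,\sigma)$ with $sG\ge CL^2$,
\[
\Pr\{\inf\mathcal I\ge c\,G\min(1,s/\sqrt p)\}\ge1-\beta .
\]
\end{Th}

Take $\alpha<1/4$, and consider any visible signal at which $\omega$ exceeds a large multiple of $L^2/s$. By Theorems~\ref{th:lower} and~\ref{th:upper}, the smallest median length of an honest interval at that signal is of order $\omega$, and $\mathcal I$ achieves it.

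Part (iii) needs no visibility, and it matches Theorem~\ref{th:barrier} when $G$ is bounded away from zero. It also locates the barrier in the denominator of $G$. The existence of some gain is detected once the absolute gain $sG$ exceeds $C\log^2(ep)$, even when its relative size cannot be determined.

\begin{Rem}[Condition~\ref{con:visible} cannot be dropped]
Let $t_j=\one\{j\le k\}$ with $k=\lfloor p^{1/6}\rfloor$ and $p\to\infty$, so that $s=k$ and $G\to1/2$. Add independent $N(0,p^{-2/3})$ variables to the $t_j$. By Appendix~\ref{app:barrier}, the marginal law of the data changes by $o(1)$ in total variation. The perturbed signal has $s'\ge p^{1/3}/4$ with probability tending to one, and $s'G'=O_p(k)$. By Proposition~\ref{pro:width} below, $G'$ and $\omega'+L^2/s'$ tend to zero in probability. Yet any honest interval contains both $G$ and $G'$ with probability at least $1-2\alpha-o(1)$. Hence, for $\beta<1-2\alpha$, no honest interval satisfies the bound in (ii) at all signals.
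\end{Rem}

\subsection{Signal composition and the attainable precision}

The local width often has a simple order.

\begin{Pro}\label{pro:width}
For every signal, $V\le C(sG+pG^2)$ with $C$ absolute, and $G\le(2V/p)^{1/2}+8s/p$. In particular, if $G\ge16s/p$, then $V\asymp pG^2$ and
\[
\omega\asymp G\min(1,\sqrt p/s).
\]
\end{Pro}

\begin{Cor}[Sharp thresholds]\label{cor:threshold}
Under Assumption~\ref{ass:model}, consider any sequence of signals with $p\to\infty$ and $\liminf G>0$. Along this sequence,

\textup{(i)} honest intervals with $|J|\to_p0$ exist if and only if $s/\sqrt p\to\infty$;

\textup{(ii)} honest intervals with $1/\inf J=O_p(1)$ exist if and only if $\liminf s/\sqrt p>0$.

\noindent In both cases, $\mathcal I$ has the property whenever any honest interval does.
\end{Cor}

\begin{Ex}[Polynomial decay]
Let $\theta_j=j^{-a}$ with $a>1/2$, $\sigma=1$ and $p=\lfloor n/2\rfloor$. Then $s\asymp n^{1/(2a)}$. For every such $a$ the gain is substantial \citep{PengYang}, and Mallows averaging realizes it \citep{PengLiYang}. Condition~\ref{con:visible} holds for large $n$ with $M\asymp s$, and the optimal length is of order
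\[
\min\{1,\;n^{-(1-a)/(2a)}\}.
\]
For $a<1$ the gain can be measured. For $a=1$ it can be certified to be substantial but cannot be measured. For $a>1$ it cannot even be certified, although MA does reduce the risk by a fixed proportion.
\end{Ex}

\begin{Ex}[Critical blocks]
The widest intervals reported by \citet{CuiYang} occur in the following design, with $p=\lfloor n^{2/3}\rfloor$. The first $\lfloor\sqrt n\rfloor$ components have $t_j^2=\sqrt n$, the next $q$ values of $t_j^2$ repeat the pattern $(0,0,0,4)$, and the rest vanish. Here $s=\lfloor\sqrt n\rfloor+q$, $sG=q/2+O(1)$ and $V\asymp q+pG^2$.

For $q\asymp n^{1/2}$ the optimal length is of order $n^{-1/6}$, so slow improvement is unavoidable. For $q\asymp n^{1/4}$ it is of order $n^{-3/8}$. This is much smaller than both $\sqrt p/s\asymp n^{-1/6}$ and the gain $G\asymp n^{-1/4}$.
\end{Ex}

\subsection{A standard error for the diagnostic}

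The value of $\kappa$ supplied by our proof is conservative. When few components are nearly tied between inclusion and exclusion, an asymptotic interval without tuning constants is available.

\begin{Cor}\label{cor:clt}
Under Assumption~\ref{ass:model}, suppose that $s/\sqrt p\to\infty$. Then $\hat G-G=O_p(\omega+L^2/s)=o_p(1)$. Suppose also that $V/L^4\to\infty$, and that $\#\{j:|x_j-1/2|\le h_n\}=o(V)$ for every sequence $h_n\to0$. Then
\[
\hat s\,(\hat G-G)/\hat V_{\hat G}^{1/2}\;\Rightarrow\;N(0,1).
\]
\end{Cor}

The conditions hold, for example, when $\sqrt p\ll s\ll p$ and $\liminf G>0$, because then $V\asymp p$ and the count is $O(s)$.

\section{Optimal inference under the unknown ideal ordering}\label{sec:ideal}

Let $K\in\{N,\AS\}$. Put $f_1(t)=\min(t^2,1)$, $f_2(t)=t^2/(1+t^2)$ and $F_i=\sum_{j=1}^pf_i(t_j)$. The sum $F_1$ is the ideal risk of \citet{DonohoJohnstone}. Coordinatewise minimization of \eqref{eq:risk} is feasible in $\mathcal M_N$, except that the largest component must be kept. Hence
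\begin{equation}\label{eq:F}
0\le s_K-F_1\le1,\qquad 0\le r_K-F_2\le1 .
\end{equation}
These sums are symmetric in the coefficients, so they can be estimated without recovering the ordering.

Fourier inversion gives $f_i(t)=\int(1-\cos\xi t)\,q_i(\xi)\,d\xi$, with the integrable functions
\[
q_1(\xi)=\frac{2(\sin\xi-\xi\cos\xi)}{\pi\xi^3},\qquad q_2(\xi)=\frac{e^{-|\xi|}}2 .
\]
Let $k$ be the probability density proportional to $\{\sin(z/4)/z\}^4$. Its Fourier transform $\tilde k$ vanishes outside $[-1,1]$. Define
\[
\hat F_i(T)=\sum_{j=1}^p\int\bigl\{1-e^{\xi^2/2}\cos(\xi\hat t_j)\bigr\}\,q_i(\xi)\,\tilde k(\xi/T)\,d\xi .
\]
Let $\mathcal I^*$ be the set of values $1-b/a$ over all pairs with $a\ge1$ and $0\le b\le a$ such that
\begin{equation}\label{eq:polygon}
\max\bigl\{|\hat F_1(T)-a|,\,|\hat F_2(T)-b|\bigr\}\le\kappa\bigl(a/T+\sqrt p\,e^{T^2}\bigr),\qquad T=1,\dots,\lfloor L\rfloor .
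\end{equation}
The pairs form a convex set, so $\mathcal I^*$ is an interval. If it is empty, set $\mathcal I^*=\{1/2\}$. If $p<\kappa$, use $\mathcal I^*=[0,1]$ instead.

\begin{Th}\label{th:ideal}
Under Assumption~\ref{ass:model}, let $K\in\{N,\AS\}$. There are a constant $\kappa$, depending only on $\alpha$, and constants $c,C$ with the following properties.

\textup{(i)} The interval $\mathcal I^*$ is honest for $G_K$, and at every $(\boldsymbol\mu,\sigma)$,
\[
\Pr\Bigl[|\mathcal I^*|\le C\{\log(e+s_K^2/p)\}^{-1/2}\Bigr]\ge1-\beta .
\]

\textup{(ii)} For every honest $J$ and every $s_0\in[\sqrt p,cp]$, there is a parameter with $s_0\le s_K\le Cs_0$ at which
\[
\Pr\Bigl[|J|\ge c\{\log(e+s_0^2/p)\}^{-1/2}\Bigr]\ge1-2\alpha-\beta .
\]
\end{Th}

Ignorance of the ordering thus leaves the threshold $\sqrt p$ unchanged but greatly reduces the precision above it. Under a fixed ordering, length $\ell$ is attainable once $s/\sqrt p$ is of order $1/\ell$. Under the ideal ordering, the worst case requires $\log(s_N/\sqrt p)$ to be of order $1/\ell^2$. The cause is the kink of $f_1$ at $|t|=1$. The components near the noise level, which create the gain, are also the ones that make it hard to measure.

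\section{Conclusion}\label{sec:conclusion}

In Gaussian regression with $p\le n/2$, whether a substantial advantage of averaging can be measured depends on the ratio of the oracle MS risk to $\sqrt p$. Under a fixed ordering, \eqref{eq:omega} gives the best attainable precision at each visible signal, up to an additive term of order $L^2/s$. Under the ideal ordering, the minimax precision is logarithmic.

Two problems remain. First, we have not determined the optimal length when $\omega$ is below $L^2/s$ or when Condition~\ref{con:visible} fails. The former case includes geometrically decaying coefficients with $p$ polynomial in $n$. Second, our results do not cover $p/n\to1$, non-Gaussian errors, or non-nested subsets of correlated regressors.

\appendix

\section{A uniform expansion of the oracle risks}\label{app:expansion}

The same expansion is applied to the data for the upper bounds and to the least favorable signals for Theorem~\ref{th:lower}. Constants in this appendix are absolute. For a set $I\subseteq\{2,\dots,p\}$ we write $v(I)=\sum_{j\in I}v_j$. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L_2$ norm of a random variable. Let
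\[
D_g(v)=(1-g)s(v)-r(v),\qquad \Delta=D_0(u)=sG .
\]
Note that $D_G(u)=0$.

For $0<\tau<1$ and $1\le m\le p$, let $Q_\tau(m;v)=\sum_{j>m}(\tau v_j-1)$. Define $m_\tau$ by $\{j:j>m_\tau\}=\{j:x_j\ge\tau\}$. For a second nonnegative vector $u'$, put
\[
b_\tau=Q_\tau(m_\tau;u')-\min_mQ_\tau(m;u')\ge0,\qquad B_1=2b_{1/2},\qquad B_2=2\int_0^1b_\tau\,d\tau .
\]

\begin{Lem}\label{lem:identity}
We have
\begin{gather}
r=1+\sum_j(1-x_j),\qquad \Delta=\sum_{x_j<1/2}x_j+\sum_{x_j\ge1/2}\frac{(1-x_j)^2}{x_j},\label{eq:formulas}\\
s(u')=s+\sum_{j>m_{1/2}}(u_j'-u_j)-B_1,\label{eq:sexp}\\
D_g(u')-D_g(u)=\sum_j\psi_g(x_j)(u_j'-u_j)-(1-g)B_1+B_2,\label{eq:Dexp}
\end{gather}
and $\|x(u')-x\|^2\le B_2$.
\end{Lem}

\begin{proof}
The fit $\bar v$ consists of the slopes of the least concave majorant of the partial sums of $v$ \citep[Chapter~1]{RWD}. Therefore
\begin{equation}\label{eq:tail}
\sum_{j>m}v_j\ge\sum_{j>m}\bar v_j ,
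\end{equation}
with equality if $m\in\{1,p\}$ or $\bar v_m>\bar v_{m+1}$. It follows that
\[
Q_\tau(m;v)\ge Q_\tau(m;\bar v)\ge\sum_j\min(\tau\bar v_j-1,0),
\]
with equality throughout when $\{j>m\}=\{x_j(v)\ge\tau\}$.

Model $m$ has risk $p+2Q_{1/2}(m;v)$. Since $z^2v-2z=2\int_0^z(\tau v-1)\,d\tau$, we also have
\[
R(\gamma;v)=p+2\int_0^1\sum_{j:\,1-\gamma_j\ge\tau}(\tau v_j-1)\,d\tau ,
\]
and the integrand has the form $Q_\tau(m;v)$. Thus $\gamma=1-x(v)$ minimizes $R(\cdot;v)$, and
\[
s(v)=p+2\min_mQ_{1/2}(m;v),\qquad r(v)=p+2\int_0^1\min_mQ_\tau(m;v)\,d\tau .
\]
Taking $v=u$, for which $\bar u_j=1/x_j$, gives \eqref{eq:formulas}. Taking $v=u'$ and using $2\int_0^{x_j}\tau\,d\tau=x_j^2$ gives \eqref{eq:sexp} and \eqref{eq:Dexp}.

Let $x'=x(u')$. By \eqref{eq:tail},
\[
B_2=R(1-x;u')-r(u')\ge R(1-x;\bar u')-R(1-x';\bar u').
\]
The $j$th term of the last difference is $\bar u_j'(x_j-x_j')^2$ if $\bar u_j'\ge1$, and $(1-x_j)\{2-\bar u_j'(1+x_j)\}$ otherwise. In both cases it is at least $(x_j-x_j')^2$.
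\end{proof}

Let $N_\tau(h)=\#\{j:|x_j-\tau|<h\tau\}$ and $N=N_{1/2}(1/4)$. The next lemma bounds the remainders in terms of the local variance.

\begin{Lem}\label{lem:remainder}
Let $u_j'=c_j+Y_j^2$, where the $c_j\ge0$ are constants and the $Y_j$ are independent Gaussian variables with variances in $[0,2]$. Suppose that, for some $\delta\in[0,1/16]$ and every interval $I$,
\begin{equation}\label{eq:mean}
|\E u'(I)-u(I)|\le\delta u(I)+u(I)^{1/2}.
\end{equation}
Then, for $0<\tau<1$ and every positive $h\in[4\delta,1/2]$,
\begin{equation}\label{eq:b}
\|b_\tau\|_2\le C/h+hN_\tau(h).
\end{equation}
Moreover, for every $g\in[0,1/2]$,
\begin{equation}\label{eq:B}
\|B_1\|_2\le C(1+\sqrt N+\delta N),\qquad \|B_2\|_2\le C\{L+L^{2/3}V_g(x)^{1/3}+p\delta^2\}.
\end{equation}
\end{Lem}

\begin{proof}
\emph{Step 1: a maximal inequality.} A Gaussian variable $Y$ with variance $\eta$ satisfies $\log\E e^{\lambda Y^2}\le\lambda\E Y^2/(1-2\lambda\eta)$ when $2\lambda\eta<1$. With $e_j=u_j'-\E u_j'$, this gives
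\[
\log\E e^{\lambda e_j}\le8\lambda^2\E u_j',\qquad|\lambda|\le1/8 .
\]
Let $W$ be the maximum of $|u'(I)-u(I)|-hu(I)$ over the intervals $I=(m_\tau,m]$ and $I=(m,m_\tau]$, including the empty one. Since $u_j\ge1$ and $\sqrt z\le hz/4+1/h$, condition \eqref{eq:mean} implies
\[
\E u'(I)\le3u(I),\qquad|\E u'(I)-u(I)|\le hu(I)/2+1/h .
\]
Take $\lambda=h/48$. As $I$ grows in either direction from $m_\tau$, each of the two processes $\exp[\lambda\{\pm e(I)-hu(I)/2\}]$ is a supermartingale starting at one. The maximal inequality for nonnegative supermartingales gives $\Pr(W>1/h+z)\le4e^{-hz/48}$. Hence $\|W\|_2\le C/h$.

\emph{Step 2: one threshold.} For $I=(m_\tau,m]$, \eqref{eq:tail} gives $u(I)\le\bar u(I)$, so
\[
Q_\tau(m_\tau;u')-Q_\tau(m;u')=\tau u'(I)-|I|\le W+\sum_{j\in I}\{(1+h)\tau/x_j-1\}.
\]
Here $x_j\ge\tau$. Each summand is at most $h$ and is positive only if $x_j<(1+h)\tau$.

For $I=(m,m_\tau]$ we have $u(I)\ge\bar u(I)$, and the same difference equals
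\[
|I|-\tau u'(I)\le W+\sum_{j\in I}\{1-(1-h)\tau/x_j\}.
\]
Now $x_j<\tau$. Each summand is at most $h$ and is positive only if $x_j>(1-h)\tau$. Thus $b_\tau\le W+hN_\tau(h)$, which proves \eqref{eq:b}. The choice $h=\max\{4\delta,(16+N)^{-1/2}\}\le1/4$ gives the bound on $B_1$.

\emph{Step 3: integration over thresholds.} Let $d(\tau)=\min(\tau,|\tau-\sqrt{1-g}|)$. Considering $z<1/2$ and $z\ge1/2$ separately shows that $z\,d(z)^2\le\psi_g(z)^2(4/z-2)$. Hence $\sum_jx_jd(x_j)^2\le V_g(x)$. For $0<\rho\le1/4$, apply \eqref{eq:b} with
\[
h(\tau)=h_0+\rho\,d(\tau),\qquad h_0=\max\{4\delta,(16p)^{-1/2}\}.
\]
If $j$ is counted in $N_\tau(h(\tau))$, then $\tau\le2x_j$. Since $d$ is $1$-Lipschitz, also $h(\tau)\le2h(x_j)$. For fixed $j$, these values of $\tau$ therefore satisfy $|\tau-x_j|\le4x_jh(x_j)$. Consequently,
\[
\int_0^1h(\tau)N_\tau(h(\tau))\,d\tau\le16\sum_jx_jh(x_j)^2\le32\{ph_0^2+\rho^2V_g(x)\}.
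\]
Also $\int_0^1d\tau/h(\tau)\le(3/\rho)\log(1+\rho/h_0)\le CL/\rho$. Minkowski's inequality and the choice $\rho=\frac14\min\{1,(L/V_g(x))^{1/3}\}$ give the bound on $B_2$.
\end{proof}

\begin{Lem}\label{lem:V}
Let $x,x'$ be any vectors in $(0,1]^{p-1}$, with the counts $N_\tau(h)$ and $N$ computed from $x$. For $g\in[0,1/2]$ we have $N\le CV_g(x)$ and $V_g(x)\le Cp$. For real $g'$ and $0<h\le1$,
\begin{equation}\label{eq:stable}
\bigl|V_{g'}(x')^{1/2}-V_g(x)^{1/2}\bigr|\le C\bigl\{N_{1/2}(h)^{1/2}+\|x'-x\|/h+\sqrt p\,|g'-g|\bigr\},
\end{equation}
and only the last term is needed if $x'=x$. In particular,
\begin{equation}\label{eq:stable2}
V_g(x')^{1/2}\le C\{V_g(x)^{1/2}+\|x'-x\|\}.
\end{equation}
\end{Lem}

\begin{proof}
If $|z-1/2|<1/8$, then $|\psi_g(z)|\ge7/64$. This gives $N\le CV_g(x)$.

The functions $\psi_g(z)(4/z-2)^{1/2}$ and $\psi_g(z)/z$ are bounded, and they are Lipschitz in $z$ on each of $(0,1/2)$ and $[1/2,1]$, uniformly in $g\in[0,1/2]$. They are affine in $g$ with bounded slope. By \eqref{eq:V}, $V_g(x)^{1/2}$ is the norm of a vector formed from their values. The triangle and Cauchy--Schwarz inequalities, with $p\le\nu$, give $V_g(x)\le Cp$. They also bound the left side of \eqref{eq:stable} by
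\[
C(\|x'-x\|+\sqrt{n_0}+\sqrt p\,|g'-g|),
\]
where $n_0$ counts the indices with $\one\{x_j\ge1/2\}\ne\one\{x_j'\ge1/2\}$. Finally, $n_0\le N_{1/2}(h)+4\|x'-x\|^2/h^2$. Taking $h=1/4$ gives \eqref{eq:stable2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:width}]
Both $\psi_0(x_j)^2(4/x_j-2)$ and $\{\psi_0(x_j)/x_j\}^2$ are at most a constant times the $j$th term of $\Delta$ in \eqref{eq:formulas}. By Cauchy--Schwarz,
\begin{equation}\label{eq:V0}
V_0(x)\le C\Delta .
\end{equation}
Lemma~\ref{lem:V} with $x'=x$ then gives $V\le C(\Delta+pG^2)$.

For the second inequality we may assume $8s/p<1$. Since $\sum_j(1-x_j)\le s$, at least $(p-1)/2$ indices satisfy $1-x_j\le4s/p$. For these, $x_j>1/2$ and $\psi_G(x_j)=1-x_j^2-G\le8s/p-G$. Hence $V\ge(p/2)(G-8s/p)_+^2$. The last assertion follows from the two inequalities.
\end{proof}

\section{Proofs of Theorems~\ref{th:barrier} and~\ref{th:lower}}

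Let $P$ be the law of $\boldsymbol y$ at the given parameter. For a prior $\Pi$ on alternative parameters, which we mark with primes, let $P_\Pi$ be the marginal law. Put $\varepsilon=\min(\beta,1/16)$. If $\mathrm{KL}(P_\Pi,P)\le\varepsilon^2/2$, Pinsker's inequality bounds the total variation distance by $\beta/2$. For any honest $J$ and any closed set $\mathcal G$, we then have
\begin{equation}\label{eq:transfer}
\Pi(G'\in\mathcal G)\ge1-\beta/2\quad\Longrightarrow\quad P(J\cap\mathcal G\ne\varnothing)\ge1-\alpha-\beta .
\end{equation}
Below, the $\zeta_j$ are independent standard normal variables. Parameters that are not mentioned are left unchanged.

\subsection{Proof of Theorem~\ref{th:barrier}}\label{app:barrier}

Let $t_j'=t_j+\sqrt\eta\,\zeta_j$ for all $j$, where $0<\eta\le1/6$. Under $P_\Pi$ the $Z_j$ are independent $N(t_j,1+\eta)$ variables, so $\mathrm{KL}(P_\Pi,P)\le p\eta^2/4$.

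Evaluating the model that is optimal for $t$ gives $\E s_K'\le s_K+p\eta$; for $K=N$ we use $s_N=s_{\AS}$. Coordinatewise minimization in \eqref{eq:risk} gives $s_K'\ge r_K'\ge\sum_jf_2(t_j')$, where $f_2(t)=t^2/(1+t^2)$. The terms $f_2(t_j')$ are independent. Each is stochastically larger than $f_2(\sqrt\eta\,\zeta_j)$, which has mean at least $\eta-3\eta^2\ge\eta/2$ and variance at most $3\eta^2$. Hence
\[
\E(s_K'-r_K')\le s_K+3p\eta^2,\qquad \Pi(s_K'<p\eta/4)\le48/p .
\]

Take $\eta=\varepsilon/\sqrt p$. If $p\ge192/\beta$, Markov's inequality shows that $G_K'\le Cs_K/\sqrt p$ with prior probability at least $1-\beta/2$, and \eqref{eq:transfer} applies. For smaller $p$, enlarge $C$ so that $Cs_K/\sqrt p\ge1$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Write $\psi_j=\psi_G(x_j)$, so that $|\psi_j|\le1$. On each PAVA block, $\psi_j$ is constant and the $u_j$ have average $1/x_j$. Therefore
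\[
V=4U+2U_++2U_-+2H^2/\nu,
\]
where $U=\sum\psi_j^2t_j^2$, $U_\pm=\sum(\psi_j)_\pm^2$ and $H=\sum\psi_ju_j$. On the blocks counted by $N$, the $t_j^2$ have average at least $3/5$ and $|\psi_j|\ge7/64$. Thus $N\le CU$.

Let $\varepsilon_1\le1/8$ be a small constant, chosen below. In each of the following cases we construct a prior with $\mathrm{KL}(P_\Pi,P)\le\varepsilon^2/2$, for which $u_j'=1+t_j'^2$ satisfies the hypotheses of Lemma~\ref{lem:remainder} with $\delta\le\varepsilon/\sqrt p$. The lemma then gives
\begin{equation}\label{eq:priorB}
\|B_1\|_2\le C(1+\sqrt U),\qquad\|B_2\|_2\le C(L+L^{2/3}V^{1/3}),
\end{equation}
with absolute constants. The second bound is an arbitrarily small multiple of $\sqrt V$ when $V/L^4$ is large enough.

\emph{Case 1: $U\ge\varepsilon_1V$.} We may assume $U\ge1$. Take the deterministic alternative
\[
t_j'=t_j(1-\varepsilon\psi_j/\sqrt U)^{1/2},\qquad j\ge2 .
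\]
Then $\|t'-t\|\le\varepsilon$, and \eqref{eq:mean} holds with $\delta=0$ by Cauchy--Schwarz. Since $B_1\ge0$, \eqref{eq:Dexp} gives
\[
D_G(u')\le-\varepsilon\sqrt U+B_2\le-\tfrac12\varepsilon\sqrt{\varepsilon_1V}
\]
when $V/L^4$ is large enough.

\emph{Case 2: $U<\varepsilon_1V$.} One of $U_+$, $U_-$ and $H^2/\nu$ is at least $V/12$.

If it is $U_\pm$, take
\[
t_j'=t_j+\sqrt{\eta_j}\,\zeta_j,\qquad\eta_j=\varepsilon(\psi_j)_\pm/\sqrt{U_\pm},\qquad j\ge2 .
\]
The divergence is at most $\sum\eta_j^2/4=\varepsilon^2/4$. We have $\E u_j'=u_j+\eta_j$ and $\eta(I)\le|I|^{1/2}$, so \eqref{eq:mean} holds with $\delta=0$.

If it is $H^2/\nu$, take $\delta=\varepsilon/\sqrt\nu$ and
\[
\sigma'^2=\sigma^2/(1+\delta),\qquad t_j'=\sqrt{1+\delta}\,t_j+\sqrt\delta\,\zeta_j,\qquad j\ge1 .
\]
The coordinates $\boldsymbol\phi_j^{\mathsf T}\boldsymbol y$ have the same law under $P_\Pi$ and $P$. The $\nu$ residual coordinates contribute a divergence of at most $\nu\delta^2/2=\varepsilon^2/2$. Here $\E u_j'=(1+\delta)u_j$, so \eqref{eq:mean} holds.

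For either prior, the sum $\sum\psi_j(u_j'-u_j)$ has a mean of modulus at least $\varepsilon\sqrt{V/12}$. Both $\eta_j$ and $\delta$ are at most $CV^{-1/2}$, the latter because $V\le Cp$. Hence $\Var(u_j')\le CV^{-1/2}(4u_j-2)$, and the variance of the sum is at most $C\sqrt V$. By \eqref{eq:Dexp} and \eqref{eq:priorB}, $D_G(u')$ differs from that mean by a variable of $L_2$ norm at most
\[
C\bigl(V^{1/4}+\sqrt{\varepsilon_1V}+L+L^{2/3}V^{1/3}\bigr).
\]
Choose $\varepsilon_1$ small in terms of $\beta$, and then take $V/L^4$ large. Chebyshev's inequality gives $|D_G(u')|\ge\varepsilon\sqrt V/7$ with prior probability at least $1-\beta/4$.

\emph{Conclusion.} Let $I_0=(m_{1/2},p]$, so that $u(I_0)\le2p$. In every case, $u'(I_0)-u(I_0)$ has mean at most $C\sqrt p$ by \eqref{eq:mean}, and variance at most $Cp$. By \eqref{eq:sexp}, $s(u')\le s+C\sqrt p$ with prior probability at least $1-\beta/4$. Since $G'-G=D_G(u')/s(u')$, we obtain $\Pi(|G'-G|\ge c\omega)\ge1-\beta/2$.

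By \eqref{eq:transfer}, $J$ contains a point at distance at least $c\omega$ from $G$ with $P$-probability at least $1-\alpha-\beta$. It also contains $G$ with probability at least $1-\alpha$. \qed

\section{Proofs of Theorem~\ref{th:upper} and its corollaries}

Since $\Var(S)\le2/p$, there is a constant $C_\beta$ such that, for all sufficiently large $p$, the event
\begin{equation}\label{eq:E}
\mathcal E=\{|1/S-1|\le\delta\},\qquad\delta=C_\beta/\sqrt p\le1/16,
\end{equation}
has probability at least $1-\beta/2$. Put $A_g=V_g(x)^{1/2}+L^2$ and $\hat A_g=\hat V_g^{1/2}+L^2$.

\begin{Lem}\label{lem:event}
There is a constant $C$, depending only on $\beta$, such that for $p\ge C$ the following hold together with probability at least $1-\beta$:
\begin{gather}
|\hat D_g-D_g(u)|\le CA_g\quad\text{and}\quad A_g/C\le\hat A_g\le CA_g,\qquad g\in\{0,G\};\label{eq:ev1}\\
|s^{(M)}(\hat u)-s^{(M)}(u)|\le C\sqrt M\log(ep/M),\qquad M\in\mathcal D.\label{eq:ev2}
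\end{gather}
\end{Lem}

\begin{proof}
Conditionally on $S$, on the event $\mathcal E$, Lemma~\ref{lem:remainder} applies to $u'=\hat u$. Indeed, $\hat u_j=(Z_j/\sqrt S)^2$ has conditional mean $u_j/S$. The linear term in \eqref{eq:Dexp} equals $\Lambda_g/S$, where
\begin{equation}\label{eq:Lambda}
\Lambda_g=\sum_j\psi_g(x_j)(Z_j^2-u_j)-(S-1)\sum_j\psi_g(x_j)u_j .
\end{equation}
Since $\Var(Z_j^2)=4u_j-2$, averaging over PAVA blocks gives $\E\Lambda_g^2=V_g(x)$.

Next, $\delta N\le C\sqrt N\le CA_g$, $p\delta^2\le C$ and $L^{2/3}V_g(x)^{1/3}\le A_g$. By \eqref{eq:B} and Markov's inequality, $|\Lambda_g|+B_1+B_2\le CA_g$ holds on $\mathcal E$ for both values of $g$, outside an event of probability $\beta/4$. This proves the first inequality in \eqref{eq:ev1}.

On the same event, $\|\hat x-x\|\le B_2^{1/2}\le CA_g^{1/2}$ by Lemma~\ref{lem:identity}. Applying \eqref{eq:stable2} in both directions gives $\hat A_g\le CA_g$ and $A_g\le C(\hat A_g+A_g^{1/2})$. Since $\hat A_g\ge1$, the latter implies $A_g\le C\hat A_g$.

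For \eqref{eq:ev2}, the case $M=1$ is trivial. Otherwise apply \eqref{eq:sexp} and the first bound in \eqref{eq:B} to $(u_2,\dots,u_M)$. The linear term is a sum over an interval $I$ with $u(I)\le2M$. Conditionally on $S$, on $\mathcal E$, the error therefore has $L_2$ norm at most $C(\sqrt M+\delta M)\le C\sqrt M$. For $M=\lceil p2^{-i}\rceil$ we have $\log(ep/M)\ge(1+i)/2$. Chebyshev's inequality and $\sum_i(1+i)^{-2}<\infty$ give \eqref{eq:ev2} outside a further event of probability $\beta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(i) The case $p<\kappa$ is trivial. Otherwise use Lemma~\ref{lem:event} with $\beta=\alpha$, and take $\kappa$ large. On its event, $|\hat D_G|\le C\hat A_G$ and $\underline s\le s$. By \eqref{eq:V0} and \eqref{eq:ev1},
\begin{equation}\label{eq:Delta}
|\hat D_0-\Delta|\le C(\sqrt\Delta+L^2)\le\Delta/2+CL^2 .
\end{equation}
Hence $G\underline s\le\Delta\le C(\hat D_0+L^2)$. So $g=G$ satisfies both parts of \eqref{eq:interval}.

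For the other parts, fix this $\kappa$. If $p$ is bounded by a constant, then (ii) is trivial and (iii) is vacuous for large $C$, because $s\le p$. Otherwise, work on the event of Lemma~\ref{lem:event} for the given $\beta$. Both claims are clear if no $g$ satisfies \eqref{eq:interval}, so let $g$ satisfy it. By \eqref{eq:ev2} with $M=p$, we have $|\hat s-s|\le C\sqrt p$.

(ii) Since $\hat D_G-\hat D_g=(g-G)\hat s$, Lemma~\ref{lem:V} and \eqref{eq:ev1} give
\[
(s-C\sqrt p)\,|g-G|\le|\hat D_G|+\kappa\hat A_g\le CA_G+C\sqrt p\,|g-G| .
\]
If $s\ge C_1\sqrt p$ for a large enough $C_1$, it follows that $|g-G|\le CA_G/s\le C(\omega+L^2/s)$.

Suppose instead that $s<C_1\sqrt p$. For the $M$ in Condition~\ref{con:visible}, there is an $M'\in\mathcal D$ with $M\le M'\le2M$. Evaluating $\underline s$ at $M'$ gives $\underline s\ge s/4$ when $C_0$ is large. The second part of \eqref{eq:interval} and \eqref{eq:Delta} then give $g\le C(G+L^2/s)$. By Proposition~\ref{pro:width},
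\[
G\le\sqrt2\,(1+C_1)\,\omega+8C_1^2/s .
\]
Thus $\mathcal I\subseteq[0,C(\omega+L^2/s)]$.

(iii) We have $\hat D_0-g\hat s\le\kappa\hat A_g\le C(\sqrt\Delta+L^2)+C\sqrt p\,g$. Together with \eqref{eq:Delta}, this yields
\[
Cg(s+\sqrt p)\ge\Delta-C(\sqrt\Delta+L^2)\ge\Delta/2
\]
when $\Delta/L^2$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Sufficiency follows from Theorem~\ref{th:upper} and $V\le Cp$. For necessity in (i), pass to a subsequence on which $s=O(\sqrt p)$. There Proposition~\ref{pro:width} gives $V\asymp p$ and $\omega\asymp1$, and Theorem~\ref{th:lower} applies with $\beta<1-2\alpha$. Necessity in (ii) follows from Theorem~\ref{th:barrier}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Since $s\le p$, we have $p\to\infty$. Lemma~\ref{lem:event} gives $\hat s/s\to_p1$, and the identity $\hat s(\hat G-G)=\hat D_G$ gives the first claim.

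For the second, write $\hat D_G=\Lambda_G/S-(1-G)B_1+B_2$. By \eqref{eq:B}, $B_2=o_p(\sqrt V)$. Apply \eqref{eq:b} on $\mathcal E$ with $h=A/\sqrt V$, which is permitted for large fixed $A$ because $V\le Cp$. The conditional $L_2$ norm of $B_1$ is then at most $C\sqrt V/A+o(\sqrt V)$. As $A$ is arbitrary, $B_1=o_p(\sqrt V)$.

By \eqref{eq:Lambda}, $\Lambda_G$ is a linear combination, with coefficients bounded by $2$, of independent centered noncentral $\chi_1^2$ variables. The $m$th cumulant of $\chi_1^2(t^2)$ is $2^{m-1}(m-1)!\,(1+mt^2)$. So each cumulant of $\Lambda_G$ is $O(V)$, and $\Lambda_G/\sqrt V\Rightarrow N(0,1)$.

Finally, $\|\hat x-x\|^2\le B_2=o_p(\sqrt V)$ and $\sqrt p\,|\hat G-G|=o_p(\sqrt V)$. Hence \eqref{eq:stable} with $h=V^{-1/8}$ gives $\hat V_{\hat G}/V\to_p1$.
\end{proof}

\section{Proof of Theorem~\ref{th:ideal}}

We write $\mathsf d_z$ for the unit mass at $z$.

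\subsection{Upper bound}

Let $k_T(z)=Tk(Tz)$ for $T\ge1$, and put
\[
f_{i,T}(t)=(f_i*k_T)(t)-(f_i*k_T)(0)=\int(1-\cos\xi t)\,q_i(\xi)\,\tilde k(\xi/T)\,d\xi .
\]
We first show that, for all $t$,
\begin{equation}\label{eq:bias}
|f_{i,T}(t)-f_i(t)|\le Cf_1(t)/T .
\end{equation}
For $|t|\ge1/2$ this holds because $f_i$ is Lipschitz and $k$ has a finite first moment.

For $|t|\le1/2$, note that $f_{i,T}-f_i$ is even and vanishes at zero. It therefore suffices to bound its second derivative $f_i''*k_T-f_i''$ by $C/T$ on $[-1/2,1/2]$. For $i=2$, this follows because $f_2''$ is Lipschitz. For $i=1$, it follows from $f_1''=2\cdot\one_{(-1,1)}-2\mathsf d_1-2\mathsf d_{-1}$ and $k_T(z)\le CT^{-3}z^{-4}$.

Now condition on $S$, on the event $\mathcal E$ in \eqref{eq:E}. The summands of $\hat F_i(T)$ are independent and bounded by $Ce^{T^2/2}$, so the conditional variance is at most $Cpe^{T^2}$. Also,
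\[
\E\{e^{\xi^2/2}\cos(\xi\hat t_j)\mid S\}=e^{\xi^2(1-1/S)/2}\cos(\xi t_j/\sqrt S).
\]
For $|\xi|\le T$, the exponential factor on the right differs from one by at most $\delta e^{T^2/2}$. We also have $|f_i(t/\sqrt S)-f_i(t)|\le C\delta$. With \eqref{eq:bias}, these bounds show that the conditional mean of $\hat F_i(T)$ is within $CF_1/T+Cp\delta e^{T^2/2}$ of $F_i$.

Apply Chebyshev's inequality, $\sum_Te^{-T^2}<\infty$ and \eqref{eq:F}. For large $p$, with probability at least $1-\beta$ and for all integers $T\ge1$,
\begin{equation}\label{eq:allT}
\max\bigl\{|\hat F_1(T)-s_K|,\,|\hat F_2(T)-r_K|\bigr\}\le C\bigl(s_K/T+\sqrt p\,e^{T^2}\bigr).
\end{equation}
Taking $\beta=\alpha$ and $\kappa$ large proves honesty.

The length bound is trivial if $s_K/\sqrt p$ is bounded, which includes the case of bounded $p$. Otherwise take $T=\lfloor\{\frac12\log(s_K/\sqrt p)\}^{1/2}\rfloor$. Then $T$ is large, $T\le L$ and $\sqrt p\,e^{T^2}\le s_K/T$. On the event \eqref{eq:allT}, any pair satisfying \eqref{eq:polygon} obeys
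\[
|a-s_K|+|b-r_K|\le C(a+s_K)/T .
\]
For large $T$ this forces $a\le2s_K$. Since $0\le b/a\le1$, we conclude that
\[
\Bigl|\frac ba-\frac{r_K}{s_K}\Bigr|\le\frac{|a-s_K|+|b-r_K|}{s_K}\le\frac CT .
\]
This proves (i).

\subsection{Lower bound}

\emph{The priors.} Fix an even Schwartz function $w$ whose Fourier transform satisfies $0\le\tilde w\le1$ and $\tilde w=1$ on $[-1,1]$. Then $\int w=1$, and
\[
c_*=\int|z|\,w(z)\,dz=\frac2\pi\int_0^\infty\frac{1-\tilde w(\xi)}{\xi^2}\,d\xi>0 .
\]
Let $T=A\{\log(e+s_0^2/p)\}^{1/2}$ for a large constant $A$. Define the signed measures
\[
\varrho_0(dz)=\mathsf d_0(dz)-Tw(Tz)\,dz,\qquad\varrho(dz)=e^{-z^2}\varrho_0(dz).
\]
Let $\lambda_0$ and $\lambda_1$ be the translates by $+1$ of $|\varrho|$ and $|\varrho|+\varrho$. Both are nonnegative, have total mass at most an absolute constant, and have an atom of mass at least one at the point $1$. With $\eta=2s_0/p$, put
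\[
\pi_\ell=\{1-\eta\lambda_\ell(\mathbb R)\}\,\mathsf d_0+\eta\lambda_\ell,\qquad\ell=0,1 .
\]
If $s_0\le cp$ with $c$ small, these are probability measures with mass at least $1/2$ at zero. Under prior $\ell$, let $\sigma=1$ and draw the $t_j$ independently from $\pi_\ell$.

\emph{The two marginal laws are close.} Let $\varphi$ be the standard normal density. Completing the square gives
\[
(\varrho*\varphi)(y)=(2\pi)^{-1/2}e^{-y^2/3}\int e^{-3(z-y/3)^2/2}\,\varrho_0(dz).
\]
The Fourier transform of $\varrho_0$ is bounded by one and vanishes on $[-T,T]$. By Fourier inversion, the last integral has modulus at most $C\int_T^\infty e^{-\xi^2/6}d\xi$. Hence
\[
|(\varrho*\varphi)(y)|\le Ce^{-T^2/6}e^{-y^2/3},
\]
and integration gives $|\varrho(\mathbb R)|\le Ce^{-T^2/6}$. Since $\pi_0*\varphi\ge\varphi/2$,
\[
\chi^2(\pi_1*\varphi,\pi_0*\varphi)\le2\eta^2\int\frac{\{(\varrho*\varphi)(y-1)-\varrho(\mathbb R)\varphi(y)\}^2}{\varphi(y)}\,dy\le C\eta^2e^{-T^2/3}.
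\]
The integral converges because $2/3>1/2$. The Kullback--Leibler divergence between the two marginal laws of $\boldsymbol y$ is thus at most $C(s_0^2/p)e^{-T^2/3}$. For large $A$, their total variation distance is at most $\beta/4$.

\emph{The two gains are separated.} Let $a_{i\ell}=\int f_i\,d\lambda_\ell\in[1/2,C]$. Uniformly in $z\in\mathbb R$,
\[
e^{-z^2}f_1(1+z)=1+z-|z|+O(z^2),\qquad e^{-z^2}f_2(1+z)=\tfrac12+\tfrac12z+O(z^2).
\]
The measure $\varrho_0$ is even and has total mass zero, and $\int z^2\,|\varrho_0|(dz)=O(T^{-2})$. Therefore
\[
a_{11}-a_{10}=c_*/T+O(T^{-2}),\qquad a_{21}-a_{20}=O(T^{-2}).
\]
For large $A$, the numbers $g_\ell=1-a_{2\ell}/a_{1\ell}$ satisfy $g_1-g_0\ge3d$, where $d=c'/T$ and $c'>0$ is absolute.

Under prior $\ell$, $F_i$ has mean $2s_0a_{i\ell}$ and variance at most $Cs_0$. The range $[\sqrt p,cp]$ is nonempty only if $p\ge c^{-2}$, so we may assume that $p$ is large. By \eqref{eq:F} and Chebyshev's inequality, with prior probability at least $1-\beta/4$,
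\begin{equation}\label{eq:typical}
s_0\le s_K\le Cs_0,\qquad|G_K-g_\ell|\le Cs_0^{-1/2}\le Cp^{-1/4}\le d .
\end{equation}

\emph{Conclusion.} An honest $J$ meets $[g_1-d,g_1+d]$ with probability at least $1-\alpha-\beta/4$ under prior $1$. It therefore does so with probability at least $1-\alpha-\beta/2$ under prior $0$. Under prior $0$, this event, the event $G_K\in J$ and \eqref{eq:typical} occur together with probability at least $1-2\alpha-\beta$, and together they imply $|J|\ge d$. Hence some signal satisfying \eqref{eq:typical} has $\Pr(|J|\ge d)\ge1-2\alpha-\beta$. \qed

\end{document}
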